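# Sharp Bounds at Every Sample Size: Optimal Inference with a Weak Shadow Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are missing not at random, a weak shadow variable confines the population mean to an interval given by two linear programs (Chen, Simchi-Levi and Xiong 2026). That interval is sharp when the observed law is known. We prove a sharpness theorem that holds at every sample size. With $k$ covariate strata, $d$ measurement levels and $M$ outcome levels, we construct an interval that covers the identification region in finite samples, without rank, relevance or positivity conditions. Suppose a valid procedure, even one designed for the true law, can establish a bound on the mean from $m$ observations. Then our interval establishes that bound from $O(kd\,m)$ observations, whatever the law and however large $M$ is. The factor $kd$ is optimal up to a logarithm when $M\ge\max\{d,3\}$ and $d\ge2$. It is optimal up to a constant when $d\ge\epsilon\log(kd)$ and $M\ge d(kd)^\epsilon$ for a fixed $\epsilon>0$. A version computed by convex programming has factor $O(kd^2)$.

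**Key words:** partial identification; missing not at random; shadow variables; finite-sample inference; instance optimality

## 1. Introduction

Whether a customer rates a service often depends on the rating she has in mind. The average of the submitted ratings can then be far from the population average. A second measurement recorded for everyone, such as a language model's reading of the service transcript, helps if it is independent of the response decision given the rating and the covariates.

Chen, Simchi-Levi and Xiong (2026), henceforth CSX, call such a measurement a *weak shadow variable*. Their Theorem 1 describes the resulting identification region by two linear programs (LPs). The theorem makes two claims: the region contains the mean, and no valid argument can exclude any part of it. Both concern an analyst who knows the observed law. For an analyst with a sample, their Theorems 3 and 4 give convergence rates and asymptotic coverage at each fixed law.

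These results do not tell us how much a sample of a given size can establish. The LP values are discontinuous in the observed law. A faintly informative measurement may identify the mean exactly and yet be useless at the available sample size. An outcome level that is rarely reported may be absent from the data.

We prove finite-sample forms of both claims. Our interval is valid throughout the model at every sample size. It also matches every valid competitor, at every law, once the sample is enlarged by a fixed factor. We call this factor the *price*. It is governed by the number of constraints in the LPs, and it stays bounded as the number of variables grows.

### 1.1. Main Contributions

Let $D=kd$ be the number of covariate–measurement pairs. We make three contributions.

First, we give an explicit interval that covers the identification region with probability at least $1-\alpha$ and has price $O(D+\log(1/\alpha))$ (Theorems 1 and 2). The price does not involve $M$, the sample size, a condition number or a smallest cell probability. Theorem 2 is the main result.

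Second, we show that no procedure has a price of smaller order (Theorem 3). The lower bound is $\Omega(D)$ for a sufficiently fine outcome scale when $d\gtrsim\log D$. It is $\Omega(D/\log D)$ whenever a nontrivial measurement has fewer levels than the outcome, the case in which completeness must fail.

Third, we give a version computed from convex programs, with price $O(dD)$ at fixed $\alpha$ (Proposition 1). For binary or five-level measurements this is again of order $D$.

### 1.2. Related Work

The exclusion restriction comes from the shadow variable literature (d'Haultfoeuille 2010, Miao and Tchetgen Tchetgen 2016), and we take the model and its LP description from CSX. Bücker (2026) studies vanishing relevance under a parametric response model that remains point identified.

Our work also belongs to the literature on LPs with estimated coefficients. Voronin (2025) and Goff and Mbakop (2025) obtain uniform asymptotic validity under restrictions on conditioning. Bai et al. (2026) develop sample-splitting tests that allow growing dimension. Budanova and Mbakop (2026) prove uniform asymptotic validity when the variables have known bounds, with root-$n$ local power at each fixed law. For the closely related label shift model, Li, Han and Ma (2026) obtain finite-sample coverage from entrywise confidence intervals, and their region is optimal given those intervals. The last two papers are the closest to ours. What we add to uniform coverage and pointwise rates is a comparison with *all* valid procedures, at every law and sample size, together with a matching lower bound.

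Several ingredients are familiar. Calibrating by the number of restrictions goes back to Anderson and Rubin (1949) and to empirical likelihood (Owen 1990, Duchi, Glynn and Namkoong 2021). Hellinger distance determines what can be learned in convex problems (Donoho and Liu 1991, Goldenshluger, Juditsky and Nemirovski 2015), although our hypotheses are not convex. Comparing sample sizes with a tailored test follows work on competitive testing (Acharya et al. 2011, Blanc, Canonne and Waingarten 2025). Our lower bound uses moment matching (Lepski, Nemirovski and Spokoiny 1999, Cai and Low 2011), which Blanchard, Carpentier and Gutzeit (2018) applied to testing convex hypotheses.

Section 2 sets up the model. Section 3 presents the interval and the three theorems. Section 4 treats computation, and Section 5 concludes. Proofs are in the appendix.

## 2. Problem Setup

Each unit has a covariate $X\in[k]$, an outcome $Y\in[M]$, a measurement $F\in[d]$ and a response indicator $R\in\{0,1\}$. We observe $Z=(X,Y,F)$ if $R=1$ and $Z=(X,*,F)$ otherwise. The data are $n$ independent copies of $Z$, with law $P$ and empirical law $\hat P$. The target is $\theta=\mathbb E[Y]$.

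**Assumption 1 (Exclusion).** $F\perp R\mid X,Y$.

We group the possible values of $Z$ into *columns* of $d$ cells: respondent columns $(x,y,\cdot)$ and nonrespondent columns $(x,*,\cdot)$. The restrictions of $P$ to them are $P_{xy}$ and $P_{x*}$. For nonnegative measures $Q,Q'$ and a function $g$, write $|Q|$ for the total mass and
$$
Qg=\sum_zQ(z)g(z),\qquad h^2(Q,Q')=\sum_z\Big(\sqrt{Q(z)}-\sqrt{Q'(z)}\Big)^2 .
$$

Let $\mathcal M$ be the closed cone of full-data measures $\mu$ whose respondent and nonrespondent *slices* have the form
$$
\mu(x,y,\cdot,1)=a_{xy}\,p_{xy},\qquad \mu(x,y,\cdot,0)=b_{xy}\,p_{xy}, \tag{1}
$$
where $a_{xy},b_{xy}\ge0$ and $p_{xy}$ is a probability vector on $[d]$. The probability measures in $\mathcal M$ are exactly the laws satisfying Assumption 1. Let $\mu^o$ be the measure that $\mu$ induces on $Z$. We call a law $P$ *compatible* if $P=\mu^o$ for some $\mu\in\mathcal M$.

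### 2.1. Sharp Bounds with a Known Observed Law

A compatible $P$ fixes the respondent slices. By (1), the nonrespondent slice $z_{xy}$ lies in the cone $\mathcal K_{xy}=\{wP_{xy}:w\ge0\}$ if $P_{xy}\ne0$, and in $\mathcal K_{xy}=\mathbb R_+^d$ otherwise. The identification region is therefore $\Theta(P)=[\theta_{\min},\theta_{\max}]$, where
$$
\theta_{\min}=\mathbb E_P[RY]+\min\Big\{\sum_{x,y}y|z_{xy}|:\ z_{xy}\in\mathcal K_{xy},\ \sum_yz_{xy}=P_{x*}\ \text{for all }x\Big\}, \tag{2}
$$
and $\theta_{\max}$ is the corresponding maximum. When no respondent column vanishes, this is Theorem 1 of CSX.

Pointwise inference on $\Theta(P)$ need not be uniformly valid. Take $k=d=1$ and $M=2$. Let $\mathbb P(Y=1)=1/4$, and let the response probabilities at $Y=1,2$ be $n^{-2}$ and $2/3$. Then $\theta=7/4$. The law of the sample is within $1/(4n)$ in total variation of its law when $Y\equiv2$ and the response probability is $1/2$. Under the latter law the subsampling region of CSX shrinks to $\{2\}$. Its coverage along our sequence therefore tends to zero.

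This leads us to require validity over the whole model.

**Definition 1.** A possibly randomized test of $H_t:\theta\le t$ is *valid* if it rejects with probability at most $\alpha$ under every law that satisfies Assumption 1 and has mean at most $t$.

Every lower confidence bound $L'$ with uniform coverage $1-\alpha$ gives the valid test $\mathbf 1\{L'>t\}$. A valid test may also be built to maximize power at one particular $P$.

## 3. Sharp Bounds in Finite Samples

### 3.1. Confidence Interval

We optimize over the measures in the model whose observed part is close to the data. For $r\ge0$, define
$$
L(P,r)=\min\big\{t\in[1,M]:\ \mu(Y-t)\le0\text{ for some }\mu\in\mathcal M\text{ with }h^2(\mu^o,P)\le r\big\}. \tag{3}
$$
Define $U(P,r)$ as the largest such $t$ when the first inequality is reversed. Both are attained by compactness, and we set $L=+\infty$ and $U=-\infty$ if no $\mu$ qualifies. At $r=0$ they are the endpoints of $\Theta(P)$. Our interval is
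$$
\hat I_n=\big[L(\hat P,r_n),\,U(\hat P,r_n)\big],\qquad r_n=\frac{7(D+1)+10\log(2/\alpha)}{n}. \tag{4}
$$

**Theorem 1.** *Let $P$ be compatible.*

*(a) For every $n$, $\ \mathbb P\big(\Theta(P)\subseteq\hat I_n\big)\ge1-\alpha$.*

*(b) There is a constant $C_P$ such that $\hat I_n\subseteq[\theta_{\min}-C_Pe_n,\ \theta_{\max}+C_Pe_n]$, where $e_n=\sqrt{r_n}+h(\hat P,P)=O_p(n^{-1/2})$.*

A Hellinger ball that contains $P$ itself generally needs squared radius of order $DM/n$. For large $M$, the ball in (4) typically misses $P$. It contains instead the observed part of another measure in the model with the same mean.

### 3.2. Finite-Sample Sharpness

The constant $C_P$ can be arbitrarily large when the measurement is weak. The next theorem has no such constant. It shows that whenever the interval fails to establish a bound, all valid procedures fail at a proportionally smaller sample size. We state it for lower bounds. Upper bounds follow by replacing $Y$ with $M+1-Y$.

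**Theorem 2.** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, with the following property. Let $P$ be any observed law and let $t\in(1,M)$. Suppose some valid test of $H_t$ based on $m\ge1$ observations has power at least $\alpha+\delta$ at $P$. Then, for all $n\ge1$ and $r\ge0$ with $m(r+D/n)\le c_\delta$,*
$$
\mathbb P\big(L(\hat P,r)>t\big)\ge1-\delta .
$$
*In particular, with $C_\delta=22/c_\delta$, the interval $\hat I_n$ lies above $t$ with probability at least $1-\delta$ whenever*
$$
n\ge C_\delta\,\big(D+\log(1/\alpha)\big)\,m .
$$

The competitor may be chosen separately for each $P$ and $t$, and it needs only nontrivial power. The single interval $\hat I_n$ matches every such competitor.

The price is free of $M$ for the following reason. If $L(\hat P,r)\le t$, some measure in $H_t$ fits the data, and it can be chosen to place the nonrespondents in at most $D$ pairs $(x,y)$. We keep the corresponding columns and reset the other respondent columns to their true values. After a small correction of the mean, this gives a random law in $H_t$, which we show a smaller sample cannot distinguish from $P$. The difficulty is that the data select the columns, and a union bound over the selections would cost $\log M$. The next lemma avoids that cost.

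**Lemma 1 (Selection).** *Let $(U_c,V_c)$ be finitely many independent pairs of discrete random variables. Assume that $\|\mathbb E[g(V_c)\mid U_c]\|_2^2\le\varepsilon\|g(V_c)\|_2^2$ whenever $\mathbb Eg(V_c)=0$. Let $E$ be an event of positive probability and $S$ a random set of at most $s$ indices, with $(\mathbf 1_E,S)$ conditionally independent of $V$ given $U$. Let $V'$ be a copy of $V$ independent of everything else. Put $\Xi_c=V_c$ for $c\in S$ and $\Xi_c=V'_c$ otherwise. Then, for every $g$ with values in $[0,1]$,*
$$
\big|\mathbb E[g(\Xi)\mid E]-\mathbb Eg(V)\big|^2\le\frac{(1+\varepsilon)^s-1}{\mathbb P(E)} .
$$

The bound depends on how many indices are selected, but not on how many are available.

**Remark 1 (Other Outcome Scales).** The proofs of Theorems 1 and 2 do not use the spacing of $1,\dots,M$. They apply to $\mathbb E[g(Y)]$ for any known $g$, with $[1,M]$ replaced by $[\min g,\max g]$ and with the same $r_n$ and $c_\delta$.

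### 3.3. Optimality of the Price

We now ask whether another procedure could have a smaller price.

**Theorem 3.** *Fix $\alpha,\delta\in(0,1)$ and $\epsilon\in(0,1]$, and put $D'=k\min\{d,M\}$. There are constants $c,D_0>0$, depending only on $\alpha,\delta,\epsilon$, with the following property. Suppose that either*

*(a) $d\ge2$, $M\ge3$, $D'\ge D_0$, and $\kappa=cD'/\log D'$; or*

*(b) $D\ge D_0$, $d\ge\epsilon\log D$, $M\ge dD^\epsilon$, and $\kappa=cD$.*

*Then, for every sufficiently large $m$, there are $t\in(1,M)$ and a set $\mathcal A$ of compatible laws such that:*

*(i) for each $P\in\mathcal A$, some valid test of $H_t$ on $m$ observations has power at least $1-\delta$ at $P$;*

*(ii) each valid test of $H_t$ on $\lfloor\kappa m\rfloor$ observations has power at most $\alpha+\delta$ at some $P\in\mathcal A$.*

Take $\alpha+2\delta<1$. Theorems 2 and 3 then show that the best possible price is $\Theta(D)$ in case (b). In case (a) with $d\le M$, it lies between constant multiples of $D/\log D$ and $D$.

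## 4. Computation

Problem (3) is not convex, because the slices in (1) are products of unknowns. We therefore give a convex relaxation. Fix a stratum $x$ and a budget $\varrho\ge0$, and let $\hat a_y=|\hat P_{xy}|$. With variables $a_y\ge0$ and $z_y\in\mathbb R_+^d$, define
$$
\begin{aligned}
V_x(\varrho,t)=\min\quad&\sum_y(y-t)(a_y+|z_y|)\\
\text{s.t.}\quad&h^2(a,\hat a)+h^2\Big(\sum_yz_y,\hat P_{x*}\Big)\le\varrho,\\
&\Big(\sum_f\sqrt{z_y(f)\hat P_{xy}(f)}\Big)^2\ge(\hat a_y-\varrho)|z_y|\qquad\text{for all }y.
\end{aligned} \tag{5}
$$
This program is convex, since the left side of the last constraint is concave in $z_y$. Let $L^{\rm cvx}$ be the least $t\in[1,M]$ such that $\sum_xV_x(j_x/n,t)\le0$ for some integers $j_x\ge0$ with $\sum_xj_x\le nr_n+k$. An empty minimum is $+\infty$.

**Proposition 1.** $L\big(\hat P,\,10d(r_n+k/n)\big)\le L^{\rm cvx}\le L(\hat P,r_n)$.

The second inequality preserves coverage. The first, with Theorem 2, gives price $O\big(d(D+\log(1/\alpha))\big)$. For fixed $\alpha$, checking one $t$ takes $O(kD)$ convex programs and a dynamic program over the integer budgets. The condition is monotone in $t$, so bisection finds the endpoint.

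## 5. Conclusion

The sharpness of the weak-shadow-variable bounds has a finite-sample counterpart. One uniformly valid interval matches every valid procedure at every law, at a price of order $kd$, and this order cannot be improved in general.

Some limitations remain. We treat finitely many strata, whereas the population theorem of CSX allows general covariates. Our constants are conservative, so pointwise methods can give shorter intervals at a fixed regular law. Finally, we leave open the logarithmic gap in Theorem 3(a) and the optimal price when $d$ is much larger than $M$.

## Appendix A. Proofs

### A.1. Proofs for Coverage Results

The radius is calibrated by an auxiliary bound of Wilks type. Its proof uses Stein's integration by parts and a trace bound in the spirit of Meyer and Woodroofe (2000).

**Lemma 2.** *Let $P$ have finite support $\mathcal Z_0$, and let $\mathcal V$ be a linear space of mean-zero functions on $\mathcal Z_0$ with $\dim\mathcal V\le q$. Let $\Delta$ be the minimum of $h^2(\hat P,Q)$ over measures $Q\ge0$ on $\mathcal Z_0$ with $Qv=0$ for all $v\in\mathcal V$. Then $\mathbb E\exp(n\Delta/10)\le2^q$.*

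#### A.1.1. Proof of Lemma 2

*Step 1: Random weights.* Put $a=0.32$ and $c_0=(a+\sqrt{\pi/2})^{-1}$. Independently of the data, draw i.i.d. weights $\omega_i$ with density $c_0e^{-(\omega^+)^2/2}$ on $[-a,\infty)$. For locally Lipschitz $g$ with $g,g'$ of at most exponential growth, integration by parts gives
$$
\mathbb E[\omega_i^+g(\omega_i)]=c_0\,g(-a)+\mathbb Eg'(\omega_i). \tag{6}
$$
In particular $\mathbb E\omega_i^+=c_0$.

The set $\mathcal C=\{v\in\mathcal V:v\ge-a\}$ is a compact polytope containing $0$. For $\zeta\ge0$, define
$$
\Phi_\zeta=\max_{v\in\mathcal C}\Big\{\frac12\sum_i\Big[(\omega_i^+)^2-\big((\omega_i-v(Z_i))^+\big)^2\Big]-\frac\zeta2\|v\|^2\Big\},
$$
where $\|\cdot\|$ is the Euclidean norm. For a maximizer $\hat v$, put
$$
x_i=\hat v(Z_i),\qquad \nu_i=(\omega_i-x_i)^+,\qquad u_i=\omega_i^+-\nu_i,\qquad T=\sum_i\omega_i^+x_i .
$$
First take $\zeta>0$. The maximizer is unique, so $\partial\Phi_\zeta/\partial\omega_i=u_i$ by Danskin's theorem. Convexity of $w\mapsto(w^+)^2$ gives $\Phi_\zeta\le T$. First-order optimality against $v=0$ gives $\sum_i\nu_ix_i\ge0$, and hence $\sum_iu_ix_i\le T$.

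*Step 2: A trace bound.* Adding the optimality conditions for two weight vectors $\omega,\omega'$ gives
$$
\langle\nu-\nu',x-x'\rangle\ge\zeta\|\hat v-\hat v'\|^2\ge(\zeta/n)\|x-x'\|^2 . \tag{7}
$$
Since $w\mapsto w^+$ is nondecreasing and 1-Lipschitz, the left side is at most $\|\omega-\omega'\|\,\|x-x'\|$. Thus $x$ and $\nu$ are Lipschitz in $\omega$, and are differentiable almost everywhere.

At such a point let $J$ be the Jacobian of $x$. The Jacobian of $\nu$ is $\Pi(I-J)$, where $\Pi=\operatorname{diag}(\mathbf 1\{\nu_i>0\})$, because $\nu_i$ has zero gradient wherever it attains its minimum $0$. By (7),
$$
\operatorname{Re}\langle\Pi(I-J)\xi,J\xi\rangle\ge(\zeta/n)\|J\xi\|^2
$$
for all real $\xi$, and hence for all complex $\xi$. A nonzero eigenvalue $z$ of $J$ therefore satisfies $\operatorname{Re}z>|z|^2$, so $|z|<1$. Since $x$ takes values in a space of dimension at most $q$, we obtain $\operatorname{tr}J\le q$.

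*Step 3: The exponential moment.* At $\omega_i=-a$, the $i$th summand vanishes on $\mathcal C$. Then $\Phi_\zeta$ and $\hat v$ do not depend on $Z_i$, so $e^{\lambda\Phi_\zeta}\hat v(Z_i)$ has mean zero. Apply (6) to $e^{\lambda\Phi_\zeta}x_i$ and sum over $i$. For $0\le\lambda<1$,
$$
\mathbb E[e^{\lambda\Phi_\zeta}T]=\mathbb E\Big[e^{\lambda\Phi_\zeta}\Big(\operatorname{tr}J+\lambda\sum_iu_ix_i\Big)\Big]\le\mathbb E\big[e^{\lambda\Phi_\zeta}(q+\lambda T)\big].
$$
As $\Phi_\zeta\le T$, it follows that $\frac{d}{d\lambda}\log\mathbb Ee^{\lambda\Phi_\zeta}\le q/(1-\lambda)$. Integrating and letting $\zeta\downarrow0$ gives $\mathbb Ee^{\Phi_0/2}\le2^q$.

*Step 4: Removing the weights.* Call a nonnegative pair $(\nu,\eta)$ *feasible* if the measure $\sum_i\nu_i\delta_{Z_i}+\eta$ on $\mathcal Z_0$ annihilates $\mathcal V$. At $\zeta=0$, the Karush–Kuhn–Tucker conditions give $\eta$ supported on $\{\hat v=-a\}$ such that $(\nu,\eta)$ is feasible. Testing against $\hat v$ gives $\sum_i\nu_ix_i=a|\eta|$. Also $u_i\ge x_i$ whenever $\nu_i>0$. Therefore
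$$
\Phi_0=\tfrac12\|u\|^2+\sum_iu_i\nu_i\ge\tfrac12\|\omega^+-\nu\|^2+a|\eta| .
$$
The minimum of the right side over feasible pairs is convex in $\omega^+$. By Jensen's inequality, some feasible pair satisfies
$$
\tfrac12\|c_0\mathbf 1-\nu\|^2+a|\eta|\le\mathbb E[\Phi_0\mid Z_1,\dots,Z_n].
$$
Take $Q=(\sum_i\nu_i\delta_{Z_i}+\eta)/(c_0n)$. Since $h^2$ is jointly convex and homogeneous, it is subadditive, and
$$
nh^2(\hat P,Q)\le\frac{\|c_0\mathbf 1-\nu\|^2}{c_0^2}+\frac{|\eta|}{c_0}\le5\,\mathbb E[\Phi_0\mid Z_1,\dots,Z_n].
$$
Here we used $2/c_0^2<5$ and $1/(ac_0)<5$. Another application of Jensen's inequality proves the lemma. ∎

#### A.1.2. Proof of Theorem 1

(a) Fix $\mu\in\mathcal M$ with $\mu^o=P$ and mean $\theta$. For $Q\ge0$ on the support of $P$, define $\mu_Q$ to have respondent slices $Q_{xy}$ and
$$
\mu_Q(x,y,f,0)=\begin{cases}(b_{xy}/a_{xy})\,Q_{xy}(f),&a_{xy}>0,\\ \mu(x,y,f,0)\,Q_{x*}(f)/P_{x*}(f),&a_{xy}=0,\end{cases}
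$$
with $0/0=0$. In the second case $Q_{xy}=0$, so $\mu_Q\in\mathcal M$. The map $Q\mapsto\mu_Q$ is linear, and $\mu_P=\mu$. Hence
$$
\sum_y\mu_Q(x,y,f,0)=Q_{x*}(f)\quad\text{for all }(x,f),\qquad \mu_Q(Y-\theta)=0
$$
are $D+1$ homogeneous linear conditions on $Q$, all satisfied by $P$.

By Lemma 2 and Markov's inequality, some $Q$ with $h^2(\hat P,Q)\le r_n$ satisfies them, except with probability at most $2^{D+1}e^{-nr_n/10}\le\alpha/2$. For that $Q$ we have $\mu_Q^o=Q$, so $\theta\in\hat I_n$. Apply this to laws attaining $\theta_{\min}$ and $\theta_{\max}$.

(b) LP duality for (2) gives a function $g(x,f)$ with $\mathbb E_P[RY+(1-R)g]=\theta_{\min}$ and $\sum_fp(f)g(x,f)\le y$ for every probability vector $p\in\mathcal K_{xy}$. Let $p_0$ be the least positive column mass of $P$.

Take $\mu\in\mathcal M$ with $e=\|\mu^o-P\|_1<p_0/2$. If $P_{xy}\ne0$, its vector $p_{xy}$ is within $2e/p_0$ of $P_{xy}/|P_{xy}|$ in $\ell_1$. If $P_{xy}=0$, then $p_{xy}\in\mathcal K_{xy}$. Thus
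$$
\mu(Y)\ge\mu^o\big(RY+(1-R)g\big)-2\|g\|_\infty|\mu|\,e/p_0\ge\theta_{\min}-O(e),
$$
while $|\mu|$ is within $e$ of $1$. Every $\mu$ with $h^2(\mu^o,\hat P)\le r_n$ has $e\le e_n(2+e_n)$. This bounds the lower endpoint when $e_n$ is small. For larger $e_n$, increase $C_P$ and use $\hat I_n\subseteq[1,M]$. The upper endpoint is symmetric. Finally, $\mathbb Eh^2(\hat P,P)\le D(M+1)/n$. ∎

### A.2. Proofs for Sharpness Results

#### A.2.1. Proof of Lemma 1

Write the orthogonal Hoeffding decomposition $g=\sum_Tg_T$ under the law of $V$ (Efron and Stein 1981). Each $g_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Operator norms multiply under tensor products, so
$$
\|\mathbb E[g_T(V)\mid U]\|_2\le\varepsilon^{|T|/2}\|g_T\|_2 .
$$
If $T\not\subseteq S$, averaging over $V'$ annihilates $g_T(\Xi)$. By conditional independence and the Cauchy–Schwarz inequality,
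$$
\big|\mathbb E[\mathbf 1_Eg_T(\Xi)]\big|=\big|\mathbb E\big[\mathbf 1_E\mathbf 1\{T\subseteq S\}\,\mathbb E[g_T(V)\mid U]\big]\big|\le\sqrt{\varepsilon^{|T|}\,\mathbb P(E,\,T\subseteq S)}\ \|g_T\|_2 .
$$
Moreover, $\sum_T\|g_T\|_2^2\le1$ and
$$
\sum_{T\ne\emptyset}\varepsilon^{|T|}\,\mathbb P(E,\,T\subseteq S)=\mathbb E\big[\mathbf 1_E\big((1+\varepsilon)^{|S|}-1\big)\big]\le\mathbb P(E)\big((1+\varepsilon)^s-1\big).
$$
Sum the preceding bound over $T\ne\emptyset$, apply Cauchy–Schwarz again, and divide by $\mathbb P(E)$. ∎

#### A.2.2. Proof of Theorem 2

Suppose the event $A_1=\{L(\hat P,r)\le t\}$ has probability at least $\delta$. We show that every valid test $\phi$ on $m$ observations has power less than $\alpha+\delta$ at $P$. Put
$$
\rho=r+D/n,\qquad K=100\sqrt{12/\delta},\qquad B=K^2\rho,\qquad\lambda=8m/\delta,\qquad\varepsilon=2\lambda/n .
$$
Since $\rho\le c_\delta$ and $\lambda\rho\le8c_\delta/\delta$, we may assume that $B\le1/9$ and $\varepsilon\le1/2$.

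*Step 1: Selecting columns.* On $A_1$ choose, as a function of $\hat P$, a measure $\tilde\mu\in\mathcal M$ with $\tilde\mu(Y-t)\le0$ whose observed part $\tilde Q$ satisfies $h^2(\tilde Q,\hat P)\le r$. In each stratum replace its weights $(b_{xy})_y$ by a basic optimal solution of
$$
\min\Big\{\sum_yy\,b_y:\ b\ge0,\ \sum_yb_yp_{xy}=\tilde Q_{x*}\Big\}.
$$
This preserves $\tilde Q$ and the mean inequality, and leaves at most $d$ positive weights per stratum. Let $S$ consist of the corresponding respondent columns, of which there are at most $D$, and all $k$ nonrespondent columns. Then $|S|\le2D$.

Obtain $\mu^\circ$ from $\tilde\mu$ by replacing each respondent slice outside $S$ with $P_{xy}$. The matching nonrespondent slices are zero, so $\mu^\circ\in\mathcal M$. Its observed part $Q^\circ$ equals $\tilde Q$ on $S$ and $P$ elsewhere. Let $H$ equal $\hat P$ on $S$ and $P$ elsewhere. Then $h^2(Q^\circ,H)\le r$.

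*Step 2: Restoring the mean inequality.* Set $v=\gamma(y-t)$ on respondent cells and $v=0$ elsewhere, and let $\tau=v/(1+v)$. Here $\gamma$ is the largest number in $\big(0,\frac1{2(t-1)}\big]$ for which $P\tau^2\le B$. It does not depend on the data. Since $v\ge-1/2$,
$$
|\tau|\le1,\qquad v-\tau=(1+v)\tau^2\ge\tau^2/2 .
$$
Multiply the respondent slices of $\mu^\circ$ by $1-\tau$. Then add mass $B$ to the respondent slice of $(x,y)=(1,1)$, in proportion to its vector $p_{11}$. The result is a nonzero $\mu\in\mathcal M$. Because $v(1-\tau)=\tau$,
$$
\gamma\mu(Y-t)-\gamma\tilde\mu(Y-t)=(Q^\circ-\tilde Q)\tau-\tilde Q(v-\tau)-B\gamma(t-1). \tag{8}
$$

With $c$ ranging over columns, let $A_2$ be the event
$$
\big((\hat P-P)\tau\big)^2+\sum_c\big((\hat P-P)(\tau\mathbf 1_c)\big)^2+\big((\hat P-P)\tau^2\big)^2\le\frac{12B}{\delta n}.
$$
The left side has mean at most $3B/n$, so $\mathbb P(A_2^c)\le\delta/4$. The right side is at most $B^2/(10^4D)$. On $A_1\cap A_2$, therefore, each of
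$$
|(\hat P-P)\tau|,\qquad|(\hat P-P)(\tau\mathbf 1_S)|,\qquad|(\hat P-P)\tau^2|
$$
is at most $B/100$. For the middle term we used Cauchy–Schwarz over the respondent columns of $S$.

Next, $\big|(\tilde Q\tau^2)^{1/2}-(\hat P\tau^2)^{1/2}\big|\le\sqrt r\le\sqrt B/100$. Hence $\tilde Q\tau^2\le1.1B$, and
$$
\big|(\hat P-\tilde Q)(\tau\mathbf 1_{S^c})\big|\le\sqrt r\,\big((\hat P\tau^2)^{1/2}+(\tilde Q\tau^2)^{1/2}\big)\le0.03B .
$$
Combining these bounds gives
$$
(Q^\circ-\tilde Q)\tau=(P-\hat P)\tau-(P-\hat P)(\tau\mathbf 1_S)+(\hat P-\tilde Q)(\tau\mathbf 1_{S^c})\le0.05B .
$$
If $\gamma$ equals its upper limit, then $B\gamma(t-1)=B/2$. Otherwise $P\tau^2=B$, so $\tilde Q\tau^2\ge0.9B$ and $\tilde Q(v-\tau)\ge0.45B$. In both cases (8) is negative. Thus $\mu/|\mu|$ is a law in $H_t$.

Finally, $|\sqrt{1-\tau}-1|\le|\tau|$ and $Q^\circ\tau^2\le2.1B$. It follows that
$$
h(\mu^o,H)\le\sqrt B+\sqrt{2.1B}+\sqrt r\le3\sqrt B. \tag{9}
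$$

*Step 3: A sample that looks as if it came from $\mu^o$.* Realize the data as the first $n$ marks of a unit-rate Poisson process with i.i.d. marks from $P$. Let $N=n\hat P$, let $\Gamma$ be the time of arrival $n+1$, and let $W_u$ be the vector of cell counts up to time $u$. Put
$$
E=A_1\cap A_2\cap\{|\Gamma-n|\le K\sqrt n\}.
$$
Since $\mathbb E(\Gamma-n)^2\le3n$ and $3/K^2\le\delta/4$, we have $\mathbb P(E)\ge\delta/2$. On $E$, $|\Gamma/n-1|\le\sqrt B\le1/3$. Set $S=\emptyset$ outside $E$. Let $\Xi$ equal $W_\lambda$ on the columns of $S$ and an independent copy of $W_\lambda$ elsewhere.

Write $\operatorname{Poi}(Q)$ for independent Poisson counts with means $Q(z)$. Condition on a value of $(N,\Gamma)$ in $E$. The first $n$ arrival times are then uniform on $(0,\Gamma)$, so the counts $W_\lambda(z)$ are independent $\operatorname{Bin}(N(z),\lambda/\Gamma)$, with $\lambda/\Gamma\le\varepsilon$. Kontoyiannis, Harremoës and Johnson (2005, Theorem 1) give
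$$
\operatorname{KL}\big(\operatorname{Bin}(j,p)\,\|\,\operatorname{Poi}(jp)\big)\le p^2/(1-p).
$$
The columns of $S$ contain at most $2D^2$ cells. By Pinsker's inequality, the conditional law of $\Xi$ is within $\sqrt2D\varepsilon\le3\lambda\rho$ in total variation of $\operatorname{Poi}(\lambda H')$, where $H'$ equals $(n/\Gamma)\hat P$ on $S$ and $P$ elsewhere.

We have $h(H',H)\le2\sqrt B$, so (9) gives $h(H',\mu^o)\le5\sqrt B$. The laws $\operatorname{Poi}(\lambda Q)$ and $\operatorname{Poi}(\lambda Q')$ have Hellinger affinity $e^{-\lambda h^2(Q,Q')/2}$, and hence total variation distance at most $\sqrt\lambda\,h(Q,Q')$. Consequently, on $E$,
$$
\operatorname{TV}\big(\operatorname{Law}(\Xi\mid N,\Gamma),\operatorname{Poi}(\lambda\mu^o)\big)\le3\lambda\rho+5K\sqrt{\lambda\rho}. \tag{10}
$$

*Step 4: The same sample looks as if it came from $P$.* We apply Lemma 1 to the columns of $U=W_{n/2}$ and $V=W_\lambda$. If $|U|>n$, then $E$ fails. Otherwise $(N,\Gamma)$ is determined by $U$ and the process after time $n/2$. This gives the required conditional independence.

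To check the contraction condition, consider one cell, where $U\sim\operatorname{Poi}(\nu)$ and $V\mid U\sim\operatorname{Bin}(U,\varepsilon)$. The Charlier polynomials are defined by $(1+z)^Ue^{-\nu z}=\sum_jC_j^\nu(U)z^j/j!$. They form an orthogonal basis with squared norms $j!\,\nu^j$. The identity $\mathbb E[(1+z)^V\mid U]=(1+\varepsilon z)^U$ gives
$$
\mathbb E[C_j^{\varepsilon\nu}(V)\mid U]=\varepsilon^jC_j^\nu(U).
$$
Conditional expectation thus maps the $j$th normalized polynomial of $V$ to $\varepsilon^{j/2}$ times that of $U$. Taking products over the cells of a column verifies the condition. Lemma 1, with $s=2D$, yields for every $g$ with values in $[0,1]$
$$
\big|\mathbb E[g(\Xi)\mid E]-\mathbb Eg(W_\lambda)\big|\le\sqrt{2(e^{4\lambda\rho}-1)/\delta}. \tag{11}
$$

*Step 5: Bounding the power.* For a count vector with at least $m$ points, let $g$ be the rejection probability of $\phi$ applied to $m$ of them, drawn without replacement in random order. Otherwise let $g=0$. By validity and Step 2, $g$ has mean at most $\alpha$ under $\operatorname{Poi}(\lambda\mu^o)$. Chebyshev's inequality gives $\mathbb P(|W_\lambda|<m)\le4/\lambda\le\delta/2$. By (10) and (11),
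$$
\mathbb E_P\phi\le\alpha+\frac\delta2+3\lambda\rho+5K\sqrt{\lambda\rho}+\sqrt{2(e^{4\lambda\rho}-1)/\delta}.
$$
Since $\lambda\rho\le8c_\delta/\delta$, this is less than $\alpha+\delta$ when $c_\delta$ is small enough in terms of $\delta$. The last assertion of the theorem follows from $nr_n+D\le22(D+\log(1/\alpha))$. ∎

#### A.2.3. Proof of Theorem 3

*Step 1: Directions and priors.* We will choose an integer $J\le d/2$ and vectors $v_2,\dots,v_M\in[-1,1]^J$ that include all $\pm e_j$. Unused vectors are zero, as is $v_1$. By LP duality,
$$
G(\xi):=\min\Big\{\sum_yc_y:\ c\ge0,\ \sum_yc_yv_y=\xi\Big\}=\max\big\{\langle u,\xi\rangle:\ \langle u,v_y\rangle\le1\text{ for all }y\big\}.
$$
Note that $0\le G(\xi)\le\|\xi\|_1$ and that every feasible $u$ has $\|u\|_\infty\le1$.

The coordinates are split into blocks of length $\ell$. Each $v_y$ is supported in one block, and all blocks carry the same vectors. Thus $G$ is a sum over blocks of one function $G_0$. We need laws $\pi_0,\pi_1$ on $[-1,1]^\ell$ with equal mixed moments up to total degree $q$, such that the means $g_i=\mathbb E_{\pi_i}G_0/\ell$ satisfy $g_1-g_0\ge4\gamma$. With $B=kJ/\ell$, we also need $\vartheta\in(0,1/2]$ such that
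$$
B\gamma^2\ge4/\delta,\qquad B\vartheta^{q/2}\le\delta/4. \tag{12}
$$

In case (a), take $\ell=1$, $J=\lfloor\min\{d,M-1\}/2\rfloor\ge\min\{d,M\}/4$, and only the vectors $\pm e_j$. Then $G_0(\xi)=|\xi|$. For even $q$, there are two laws on $[-1,1]$ with equal moments up to order $q$ whose means of $|\xi|$ differ by twice the best uniform error of approximating $|\xi|$ by a polynomial of degree $q$ (Cai and Low 2011, Lemma 1). By Bernstein's theorem, that error is of order $1/q$. Take $\vartheta=1/4$ and let $q$ be the least even integer above $\log_2(4kJ/\delta)$. Then $\gamma\asymp1/q$, and (12) holds for large $D'$.

In case (b), take $q=\lfloor\epsilon\log D/200\rfloor$, $\ell=100q$, and $J=\ell\lfloor d/(2\ell)\rfloor\ge d/4$. We use the Gilbert–Varshamov argument. Let $j_0$ be the least integer with $2^{j_0}>\sum_{i=1}^q\binom\ell i$. A union bound over random choices gives $w_1,\dots,w_\ell\in\mathbb F_2^{j_0}$, any $q$ of which are linearly independent. Let $\pi_0$ be the law of $((-1)^{\langle w_j,z\rangle})_j$ for uniform $z\in\mathbb F_2^{j_0}$, and let $\pi_1$ be uniform on $\{\pm1\}^\ell$. Their moments agree up to degree $q$. The support $\mathcal C$ of $\pi_0$ has size at most $2(e\ell/q)^q\le2e^{5.61q}$.

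In each block use the vectors $\pm e_j$ and $2\chi/\ell$ for $\chi\in\mathcal C$. There are at most $d+de^{5.61q}\le M-1$ vectors in all when $D$ is large. Clearly $g_0\le1/2$. Under $\pi_1$, Hoeffding's inequality shows that $\max_{\chi\in\mathcal C}\langle\xi,\chi\rangle\le\ell/2$ except with probability at most $2e^{5.61q-12.5q}<0.01$. On this event $u=\xi$ is feasible, so $G_0(\xi)=\ell$. We may therefore take $\gamma=0.12$. With $\vartheta=e^{-1600/\epsilon}$ and $D$ large, we have $\vartheta^{q/2}\le D^{-2}$, and (12) holds.

In both cases set
$$
\eta=\min\{\alpha,\delta/2\},\qquad\sigma^2=\frac{\vartheta q}{2e\ell},\qquad\kappa=\frac{\eta\sigma^2\gamma^2kJ}{32}.
$$
This $\kappa$ has the order stated in the theorem, and proving (ii) for it also proves (ii) for any smaller value.

*Step 2: The laws.* Fix a small $b\in(0,1/2]$, specified in Step 4. Put $n=\lfloor\kappa m\rfloor$ and $s^2=\sigma^2kJ/(bn)$. For $z\in[-1,1]^J$, let $p(z)$ give probabilities $(1+z_j)/(2J)$ and $(1-z_j)/(2J)$ to the measurement levels $2j-1$ and $2j$.

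For $\xi=(\xi_x)_{x\in[k]}$ with $\xi_x\in[-1,1]^J$, define $P_\xi$ as follows.

- The covariate is uniform, and $R$ is independent of it with $\mathbb P(R=0)=b$.
- Among respondents in each stratum, $Y$ is uniform and $F\mid Y=y\sim p(sJ(y-1)v_y)$.
- Among nonrespondents in stratum $x$, $F\sim p(s\xi_x)$.

These are probability laws when $m$ is large. If $c$ attains $G(\xi_x)$, give the nonrespondents in stratum $x$ outcome $y\ge2$ with probability $c_y/(J(y-1))$, and outcome $1$ otherwise. This is possible because $\sum_yc_y\le J$, and it reproduces $p(s\xi_x)$. Hence $P_\xi$ is compatible with the mean $\theta_0+b\bar G(\xi)$, where
$$
\theta_0=(1-b)\frac{M+1}2+b,\qquad\bar G(\xi)=\frac1{kJ}\sum_xG(\xi_x).
$$
Take $t=\theta_0+b(g_0+\gamma)\in(1,M)$ and $\mathcal A=\{P_\xi:\bar G(\xi)\ge g_0+3\gamma\}$.

*Step 3: Proof of (ii).* Draw the $B$ blocks of $\xi$ independently from $\pi_i$. By Chebyshev's inequality and (12), $|\bar G-g_i|\le\gamma$ with probability at least $1-\delta/16$. On this event, $P_\xi$ comes from a law in $H_t$ if $i=0$, and belongs to $\mathcal A$ if $i=1$.

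Encode each nonrespondent's measurement by its pair $j$ and a sign. Only the signs carry information about $\xi$, and each has mean $s\xi_{xj}$. With probability tending to one, every $(x,j)$ contains at most $N=\lfloor2bn/(kJ)\rfloor$ nonrespondents. It suffices to compare the two mixtures with $N$ signs per coordinate.

In one block, the likelihood of the $N\ell$ signs $\beta_a$ relative to uniform signs is $\mathbb E_{\pi_i}\prod_a(1+s\xi_{j(a)}\beta_a)$. Expand it in the orthonormal products of signs. The two mixtures have equal coefficients in degrees up to $q$, and in degree $i$ their coefficients differ by at most $2s^i$. Their squared total variation distance is therefore at most
$$
\sum_{i>q}\binom{N\ell}{i}s^{2i}\le\sum_{i>q}\Big(\frac{2e\sigma^2\ell}{q}\Big)^i\le\vartheta^q .
$$
Summing the distances over blocks and using (12), the two mixtures of samples are within $\delta/4+o(1)$. A valid test thus has average power at most $\alpha+5\delta/16+o(1)$ under the second prior. That prior gives $\mathcal A$ probability at least $1-\delta/16$, which proves (ii).

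*Step 4: Proof of (i).* Fix $P=P_\xi\in\mathcal A$, and let $u_x$ attain the maximum defining $G(\xi_x)$. Put $\psi(x,2j-1)=u_{xj}$ and $\psi(x,2j)=-u_{xj}$, with $\psi=0$ at the remaining levels. Define the observable
$$
T=RY+(1-R)\big(1+\psi(X,F)/s\big).
$$
Then
$$
\mathbb E_P[\psi\mid X=x,Y=y,R=1]\le s(y-1),\qquad\mathbb E_PT=\theta_0+b\bar G(\xi)\ge t+2b\gamma. \tag{13}
$$
Given $m$ observations with empirical law $\hat P_m$, reject if both $\|\hat P_m-P\|_2\le(\eta m)^{-1/2}$ and $\hat P_mT>t+b\gamma$.

Consider any law in $H_t$, with observed part $Q$. Since $\mathbb E_Q\|\hat P_m-Q\|_2^2\le1/m$, the test rejects with probability at most $\eta$ if $\|Q-P\|_2>2(\eta m)^{-1/2}$.

Otherwise, $Q(R=0)\le2b$ for large $m$. Every respondent column has $P$-mass at least $1/(2kM)$. The conditional means in (13) therefore change by at most $C/\sqrt m$ under $Q$, where $C$ depends only on $k,d,M,\eta$. By Assumption 1, nonrespondents have the same conditional means as respondents. Hence
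$$
\mathbb E_QT\le t+\frac{2bC}{s\sqrt m}\le t+2bC\sqrt{\frac{b\kappa}{\sigma^2kJ}}\le t+\frac{b\gamma}2,
$$
provided $b$ was chosen small enough. This choice does not depend on $m$ or $\xi$.

Also $\mathbb E_QT^2\le2M^2+4b/s^2$. By Chebyshev's inequality, $\hat P_mT$ deviates from its mean by $b\gamma/2$ or more with probability at most
$$
\frac{8M^2}{mb^2\gamma^2}+\frac{16\kappa}{\sigma^2\gamma^2kJ}=o(1)+\frac\eta2\le\eta .
$$
So the test is valid. The same two deviation bounds under $P$, together with (13), give power at least $1-2\eta\ge1-\delta$. ∎

### A.3. Proof of Proposition 1

For $z\ne0$,
$$
\min_{c\ge0}h^2(cz,\hat P_{xy})=\hat a_y-\frac1{|z|}\Big(\sum_f\sqrt{z(f)\hat P_{xy}(f)}\Big)^2 .
$$
The last constraint of (5) thus says that either $z_y=0$ or some nonnegative multiple of $z_y$ is within squared distance $\varrho$ of $\hat P_{xy}$.

Let $\mu\in\mathcal M$ satisfy $h^2(\mu^o,\hat P)\le r_n$, with contribution $\varrho_x$ from stratum $x$. Aggregating cells does not increase $h$. The respondent masses and nonrespondent slices of $\mu$ are therefore feasible in (5) with $j_x=\lceil n\varrho_x\rceil$. These integers sum to at most $nr_n+k$, and the objectives sum to $\mu(Y-t)$. This proves the second inequality.

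Conversely, take a feasible point of (5). As in Step 1 of the proof of Theorem 2, rescale the $z_y$ so that at most $d$ are nonzero, without changing their sum or increasing the objective. Use them as nonrespondent slices.

If $z_y\ne0$, take the respondent slice $a_yz_y/|z_y|$. Let $cz_y$ be within distance $\sqrt\varrho$ of $\hat P_{xy}$. Then $\big|\sqrt{c|z_y|}-\sqrt{\hat a_y}\big|\le\sqrt\varrho$, and so
$$
h\big(a_yz_y/|z_y|,\hat P_{xy}\big)\le2\sqrt\varrho+\big|\sqrt{a_y}-\sqrt{\hat a_y}\big| .
$$
If $z_y=0$, rescale $\hat P_{xy}$ to mass $a_y$, using any vector of that mass when $\hat a_y=0$. The distance is then $|\sqrt{a_y}-\sqrt{\hat a_y}|$.

These slices have the form (1), and their total squared distance from the data in stratum $x$ is at most $8d\varrho+2\varrho\le10d\varrho$. Summing over strata proves the first inequality. ∎
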